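\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_q}

\begin{document}

\begin{frontmatter}

\title{The Exact Exponent of Knapsack under Backtracking with Free Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the BT model of Alekhnovich et al., an algorithm reads the items one at a time and branches on its decisions. Davis, Edmonds, Impagliazzo and Borodin strengthened the model by free branching, which lets an algorithm also try several orderings of the items. We determine the exponent of the width that Knapsack requires with free branching. For $n$ indexed items with $b$-bit weights, where $2n\le b\le 2^{o(n)}$, the optimal width is $2^{(2-\sqrt2+o(1))n}$, about $1.501^n$. If a node may have at most $2^{\beta n}$ children, for a fixed $0<\beta\le2-\sqrt2$, the optimal exponent is $1+\beta/2-\sqrt{\beta-\beta^2/4}$. The lower bounds hold for simple Knapsack, and also for randomized algorithms that always obey the width bound. The main tool is a lemma that raises a constant Fourier bias modulo a prime to a bias close to one, at subexponential cost.
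\end{abstract}

\end{frontmatter}

\section{Introduction to Backtracking with Free Branching}

The BT model of Alekhnovich et al.\ \cite{abbimp} extends priority algorithms \cite{bnr} so as to cover backtracking and simple dynamic programming. For Knapsack under adaptive BT, the exponent of the width lower bound was raised from $0.5$ in \cite{abbimp} to $0.66$ in \cite{li5}, and then to $0.694$ by Li and Liu \cite{liliu}. The authors of \cite{li5} asked for the best possible bound.

A BT algorithm may branch only by making different decisions about an item. It cannot split into cases according to what the unread input looks like. Davis, Edmonds, Impagliazzo and Borodin \cite{deib} removed this restriction by introducing \emph{free branching}, and showed that it makes the model much stronger. To our knowledge, no bound of the form $2^{\Omega(n)}$ was known for Knapsack with free branching. We prove upper and lower bounds with the same exponent $2-\sqrt2=0.5857\ldots$, for indexed items whose weights have between $2n$ and $2^{o(n)}$ bits.

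We use the following formulation of the model. A data item is a triple $(i,x,p)$, consisting of an index $i\in[n]$, a weight and a profit. Let $\mathcal D$ be the set of all items. An instance contains one item of each index. A decision is $0$ (reject) or $1$ (accept).

\begin{definition}
A \emph{free branching (FBT) algorithm} consists of a set of states and a finite list of initial states. Each state has an ordering of $\mathcal D$ and a choice function. The choice function maps every item to a finite, possibly empty, list of pairs (decision, state).
\end{definition}

\begin{definition}
The \emph{computation tree} on an instance has one node of depth $0$ for each initial state. A node of depth $t<n$ reads the first item of the instance, in the ordering of its state, that none of its ancestors has read. It has one child for each pair in the list chosen for this item, and the child carries the decision and the state of that pair.
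\end{definition}

The algorithm \emph{solves} the instance if the decisions leading to some node of depth $n$ form an optimal solution. Its \emph{width} is the largest number of nodes of the same depth in any computation tree. Its \emph{fan-out} is the largest length of a list used in any computation tree, the initial list included. As usual in this area, the algorithm may depend arbitrarily on $n$, the bit length and the capacity. Orderings and choice functions cost nothing, and a state may record the entire history of its branch.

If there is one initial state and no list repeats a decision, we recover fully adaptive BT, which contains fixed and adaptive BT. Our upper bound uses the indices of the items. Our lower bound also covers algorithms that use them only to break ties.

Logarithms are to base $2$ unless written $\ln$. Asymptotic notation refers to $n\to\infty$, and depends only on parameters declared to be fixed.

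\section{General Strategy}

This section explains informally where the exponent comes from.

Free branching lets an algorithm learn about items without reading them; we credit this idea to \cite{deib}. A node guesses some bits of information about the unread items. It then puts all items that contradict the guess at the front of its ordering, and stops if it meets one of them. Suppose the width is $2^{wn}$ and the fan-out is $2^{\beta n}$. At depth $t$ there are $2^t$ partial solutions, so each can guess $\min(\beta n,wn-t)$ bits. By the time the width is used up, a branch has learned about $E_\beta(w)n^2$ bits, where
\[
E_\beta(w)=\int_0^w\min(\beta,u)\,du .
\]
At that moment $(1-w)n$ items are unread. Knowing a hash value of $(1-w)n$ bits for each of them cuts the $2^n$ candidate solutions down to $2^{wn}$. For $0<\beta\le1$ we therefore define $w_\beta$ as the unique root in $(0,1)$ of $E_\beta(w)=(1-w)^2$. Explicitly,
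\[
w_\beta=\begin{cases}
1+\beta/2-\sqrt{\beta-\beta^2/4}&\text{if }\beta\le2-\sqrt2,\\
2-\sqrt2&\text{if }\beta\ge2-\sqrt2 .
\end{cases}
\]

For the lower bound, we plant a random solution in a random instance. What a node knows about each unread weight is that it lies in a certain set, and this set may be arbitrary. We must show that no choice of sets prunes substantially better than hashing does.

This step has to use a property of the integers. If the weights were vectors over $\mathbb F_2$, each hash value would be needed only modulo the span of the earlier ones, and half of the learning could be saved. Such savings come from choosing a subgroup to suit the instance. We show that modulo a large prime, any useful structure can be replaced by a progression with few generators. There are too few of these progressions for one of them to suit a random instance.

\section{Bounds for Knapsack}

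We consider two versions of the problem.

\begin{description}
\item[Knapsack.] Given weights $x_1,\dots,x_n$, profits $p_1,\dots,p_n$ and a capacity $N$, all non-negative integers, find $\sigma\in\{0,1\}^n$ maximizing $\langle\sigma,p\rangle$ subject to $\langle\sigma,x\rangle\le N$.
\item[Simple Knapsack.] This is the case $p=x$.
\end{description}

Li and Liu proved the following bound.

\begin{theorem}[\cite{liliu}]
For every $\epsilon>0$, adaptive BT algorithms for simple Knapsack require width $\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$.
\end{theorem}

For fully adaptive BT, an exponential bound follows by reduction from satisfiability \cite{abbimp}. Our results are the next two theorems.

\begin{theorem}\label{upper}
Fix $0<\beta\le1$ and let $b=b(n)\le2^{o(n)}$. For large $n$ and every capacity, some FBT algorithm solves all Knapsack instances with weights below $2^b$, with fan-out at most $2^{\beta n}$ and width at most $2^{w_\beta n}(nb)^{O(1)}$.
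\end{theorem}

\begin{theorem}\label{lower}
Fix $0<\beta\le1$ and $0<w<w_\beta$, and let $q$ be a prime with $2^{2n-1}<q<2^{2n}$. Suppose that for each capacity we are given an FBT algorithm with width at most $2^{wn}$ and fan-out at most $2^{\beta n}$ on the simple instances with weights below $q$. Choose $x\in\{0,\dots,q-1\}^n$ and $\sigma\in\{0,1\}^n$ uniformly and independently, and put $N=\langle\sigma,x\rangle$. Then the simple instance $(x,N)$ is solved with probability $2^{-\Omega(n)}$.
\end{theorem}

By averaging, Theorem \ref{lower} also applies to a random choice among algorithms obeying these bounds. Since the fan-out never exceeds the width, the case $\beta=1$ gives our main result.

\begin{corollary}
For $2n\le b\le2^{o(n)}$, the optimal width of FBT algorithms for Knapsack with $b$-bit weights, in the worst case over capacities, is $2^{(2-\sqrt2+o(1))n}$. The same holds for simple Knapsack.
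\end{corollary}

We prove Theorem \ref{upper} now. Rounding turns the capacity constraint into a few equations, much as in \cite{nlz}, and the equations are tested modulo a prime.

\medskip\noindent\emph{Proof of Theorem \ref{upper}}: We may assume $N<n2^b$. Write $n=k+r$, where $k\ge r$ will be chosen later. Let $s_1<\dots<s_M$ be the distinct subset sums of the first $k$ weights, and put $s_{M+1}=n2^b$. Let $Q_i$ be a most profitable subset of the first $k$ items with weight at most $s_i$. Say that $i$ has \emph{scale} $d$ if $2^d\le s_{i+1}-s_i<2^{d+1}$. Every scale is at most $b'=b+\lceil\log n\rceil+2$.

Fix a scale $d$ and a prime $q$, and write $\tilde z=\lfloor z/2^d\rfloor$. Let $\mathcal L(d,q)$ be the set of triples $(i,R,u)$ such that $i$ has scale $d$, $R\subseteq\{k+1,\dots,n\}$, $u\in\{0,\dots,r+2\}$, and
\begin{equation}\label{cong}
\tilde N-\tilde s_i-\sum_{j\in R}\tilde x_j-u\equiv0\pmod q .
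\end{equation}
Such a triple proposes the solution $Q_i\cup R$.

For some $d$, an optimal solution is proposed whatever $q$ is. To see this, let $R$ be the part of an optimal solution among the last $r$ items, and choose $i$ with $s_i\le N-\sum_{j\in R}x_j<s_{i+1}$. Then $Q_i\cup R$ is optimal. If $d$ is the scale of $i$, the integer $\tilde N-\tilde s_i-\sum_{j\in R}\tilde x_j$ lies strictly between $-1$ and $r+3$, so it is an allowed value of $u$.

Next we bound $|\mathcal L(d,q)|$. The numbers $\tilde s_i$ of scale $d$ are distinct, so the left side of (\ref{cong}) is zero for at most $(r+3)2^r$ triples. For each other triple it has at most $b'$ prime divisors. If $q$ is random among the first $b'2^r$ primes, the expected number of these other triples in $\mathcal L(d,q)$ is therefore at most $(r+3)2^k$. So with probability at least $1/2$,
\begin{equation}\label{short}
|\mathcal L(d,q)|\le3(r+3)2^k .
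\end{equation}
The set $\mathcal L(d,q)$ does not depend on the profits. By a union bound, there is a list of $O(nb)$ such primes that contains, for every weight vector and every $d$, a prime satisfying (\ref{short}). Each prime has $r+O(\log(nb))$ bits.

The algorithm has one initial state for each scale $d$ and each prime $q$ of the list. Below this state it learns the string of residues $(\tilde x_j\bmod q)_{j>k}$, which has $r(r+O(\log(nb)))$ bits. Put $g_0=0$, and $g_t=\min(\lfloor\beta n\rfloor-1,\,k-t)$ for $1\le t<k$. A node of depth $t<k$ carries a guess for the next $g_t$ bits of the string, or for all remaining bits if there are fewer. Its ordering begins with the items of index above $k$ that contradict the guess, followed by the items of index $t+1$. If it reads a contradicting item, it has no children. Otherwise the guess is right and it reads item $t+1$. If $t+1<k$, it then branches over both decisions and all next guesses. For each pair $(d,q)$ there are at most $2^{t+g_t}\le2^k$ nodes of depth $t$.

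We have $\sum_tg_t\ge E_\beta(k/n)n^2-O(n)$. The derivative of $E_\beta(w)-(1-w)^2$ is bounded below by a positive constant on $[0,1]$. Hence for some $k=w_\beta n+O(\log(nb))$, the whole string is known when item $k$ is read. For large $n$ this choice satisfies $n/2\le k<n$.

The surviving nodes can now compute $\mathcal L(d,q)$ and the proposed solutions. If (\ref{short}) fails, they stop. Otherwise the remaining items are read in order of index, and only prefixes of proposed solutions are kept. The total width is $2^k(nb)^{O(1)}$, and some branch reaches an optimal solution. \hfill$\Box$

\section{Sums of Partly Known Weights}

In this section $q$ is a prime with $2^{2n-1}<q<2^{2n}$, and arithmetic is in $\Zq$. Put $\chi(z)=e^{2\pi iz/q}$ and $\hat f(\alpha)=\sum_zf(z)\chi(\alpha z)$. Norms and convolutions use counting measure.

The first lemma is related to approximate duality \cite{bz,blr}. Over $\mathbb F_2^n$, statements of this kind follow from the polynomial Freiman--Ruzsa theorem \cite{ggmt}, applied to a set of doubling $2^{O(n/\log n)}$. For general groups, the best bound we know \cite{rag} loses $2^{O(n)}$ at that doubling, while we can afford only $2^{o(n)}$. We argue directly instead. The proof combines a penalized extremal choice, in the spirit of \cite{ggmt}, with the sampling method of Croot and Sisask \cite{cs}.

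\begin{lemma}\label{bias}
Fix $c_0,\epsilon\in(0,1)$, and put $s=n/\sqrt{\log n}$. Let $\mu,\omega$ be distributions on $\Zq$ with $\E_{\alpha\sim\omega}|\hat\mu(\alpha)|^2\ge c_0$. For large $n$ there are a distribution $\nu$ and an element $\alpha_0$ such that
\[
\|\nu\|_\infty\le2^{O(s)}\|\mu\|_\infty,\qquad
\Pr_{\alpha\sim\omega}\big[\operatorname{Re}\hat\nu(\alpha-\alpha_0)\ge1-\epsilon\big]\ge2^{-O(s)} .
\]
\end{lemma}

\noindent\emph{Proof}: It suffices to assume $\epsilon<1/30$ and obtain $1-26\epsilon$ in place of $1-\epsilon$.

\smallskip\emph{Step 1: an extremal pair.} Consider distributions $\mu'$ on the support of $\mu$, and non-empty subsets $\Gamma$ of the support of $\omega$. By compactness we may choose a pair maximizing
\[
sc+\ln\omega(\Gamma)-\ln\max(\mu'/\mu),\qquad\text{where } c=\min_{\alpha\in\Gamma}|\hat\mu'(\alpha)|^2 .
\]
Taking $\mu'=\mu$ and those $\alpha$ with $|\hat\mu(\alpha)|^2\ge c_0/2$ gives a value of at least $sc_0/2+\ln(c_0/2)\ge sc_0/3$. Neither logarithmic term contributes positively, and $c\le1$. So the maximizer satisfies
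\[
c\ge c_0/3,\qquad\omega(\Gamma)\ge e^{-s},\qquad\mu'\le e^s\mu .
\]
From now on, $\alpha$ and $\alpha'$ are independent samples of $\omega$ conditioned on $\Gamma$. By maximality, every distribution $\mu''\le2\mu'$ and every $u\ge0$ satisfy
\begin{equation}\label{maxi}
\Pr\big[|\hat\mu''(\alpha)|^2\ge c+u\big]\le2e^{-su}.
\end{equation}

Write $a=\hat\mu'(\alpha)$, $a'=\hat\mu'(\alpha')$ and $d=\hat\mu'(\alpha-\alpha')$. For fixed $\alpha'$, the function $\psi(y)=\chi(-\alpha'y)-\overline{a'}$ has mean zero under $\mu'$, and $|\psi|\le2$. Hence the four functions
\[
\mu'\cdot(1\pm\tfrac12\operatorname{Re}\psi),\qquad \mu'\cdot(1\pm\tfrac12\operatorname{Im}\psi)
\]
are distributions bounded by $2\mu'$. We have $\E_{y\sim\mu'}\chi(\alpha y)\psi(y)=d-a\overline{a'}$. By the parallelogram law, for each $\alpha$ one of these four distributions $\mu''$ has $|\hat\mu''(\alpha)|^2\ge|a|^2+|d-a\overline{a'}|^2/16$. Thus (\ref{maxi}) gives
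\[
\Pr\big[|d-a\overline{a'}|\ge u\big]\le8e^{-su^2/16},\qquad
\Pr\big[|aa'|\ge c+u\big]\le4e^{-su}.
\]
Since $|d|\le1$, it follows that $\Pr[|d|\ge c+2u]\le12e^{-su^2/16}$ for all $u\ge0$. With $\xi=2\ln(|d|/c)$ and $\kappa=(c_0/48)^2$, we obtain
\begin{equation}\label{subg}
\Pr[\xi\ge u]\le12e^{-\kappa su^2}\qquad(u\ge0).
\end{equation}

\smallskip\emph{Step 2: a random walk.} Let $\lambda$ be the law of the difference of two independent samples of $\mu'$. It is symmetric, and $\hat\lambda=|\hat\mu'|^2\ge0$. Let $S_i$ be a sum of $i$ independent samples of $\lambda$, and let $\lambda_i$ be its law. The entropy increments $\delta_i=H(S_{i+1})-H(S_i)$ are non-negative and sum to at most $2n$. So some $j$ with $1\le j\le n^{1/3}$ has
\[
j\delta_j=O(n/\log n).
\]
Put $\tau=\epsilon^4/(2j)$ and $M=\lfloor\kappa s\tau/8\rfloor$. Then $M=\Theta(s/j)$, $M\ge j$, and $s\tau^2\to\infty$.

Define $F(z)=\E_\alpha\chi(\alpha z)$, $\phi=|F|^2$ and $B_i=\E\phi(S_i)$. Since $\hat\lambda\ge c$ on $\Gamma$,
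\[
B_i=\E\,\hat\lambda(\alpha-\alpha')^i\ge|\E F(S_i)|^2\ge c^{2i}.
\]
By (\ref{subg}) and the choice of $M$,
\[
\E\big[e^{2M\xi}\mathbf 1_{\xi>\tau}\big]\le\sum_{l\ge1}12e^{2M(l+1)\tau-\kappa sl^2\tau^2}
\le\sum_{l\ge1}12e^{-\kappa s\tau^2l/2}=o(1).
\]
Now $\hat\lambda(\alpha-\alpha')=c^2e^\xi$. Separating the cases $\xi\le\tau$ and $\xi>\tau$ gives, for $1\le i\le j$,
\begin{equation}\label{growth}
B_{M+i}\le(e^{j\tau}+o(1))c^{2i}B_M\le(1+\epsilon^4)c^{2i}B_M .
\end{equation}
Let $S_i'$ have law $\lambda_i$ and be independent of everything else. Expanding the square,
\begin{align*}
&\E|F(S_M+S_i')-c^iF(S_M)|^2\\
&\quad=\E\,\hat\lambda(\alpha-\alpha')^M\Big(\hat\lambda(\alpha-\alpha')^i-c^i\hat\lambda(\alpha)^i-c^i\hat\lambda(\alpha')^i+c^{2i}\Big)\\
&\quad\le B_{M+i}-c^{2i}B_M\le\epsilon^4c^{2i}B_M .
\end{align*}
Let $U$ have law $\pi=\phi\lambda_M/B_M$. By Markov's inequality, $|F(U+S_i')-c^iF(U)|$ exceeds $\epsilon c^i|F(U)|$ with probability at most $\epsilon^2$. Hence
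\begin{equation}\label{conc}
\Pr\big[\phi(U+S_i')<(1-\epsilon)^2c^{2i}\phi(U)\big]\le\epsilon^2\qquad(1\le i\le j).
\end{equation}

\smallskip\emph{Step 3: the cost of one more step.} Put $\pi'=\phi\lambda_{M+1}/B_{M+1}$ and $\Lambda=(1+6n/M)/\epsilon$. Let $Y\sim\lambda$ be independent of $U$. We claim that
\begin{equation}\label{lip}
\Pr\big[\pi(U)>2^{\Lambda+2}\pi'(U+Y)\big]\le5\epsilon .
\end{equation}
By (\ref{growth}) and (\ref{conc}) with $i=1$, we have $\phi(U)/B_M\le4\phi(U+Y)/B_{M+1}$ except with probability $\epsilon^2$. Where this inequality holds, the law of $(U,Y)$ is at most four times the distribution
\[
\rho(u,y)=\lambda_M(u)\lambda(y)\phi(u+y)/B_{M+1},
\]
and the event in (\ref{lip}) implies $Y\in Z_{U+Y}$, where
\[
Z_z=\{y:\lambda_M(z-y)>2^\Lambda\lambda_{M+1}(z)\}.
\]
It is therefore enough to show that $y\in Z_{u+y}$ has probability at most $\epsilon+o(1)$ under $\rho$.

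Under $\rho$, the point $z=u+y$ has law $\pi'$. Given $z$, the variable $y$ is one step of a walk of $M+1$ steps conditioned to end at $z$. The points with $\lambda_{M+1}(z)<q^{-2}$ have $\pi'$-measure at most $1/(qB_{M+1})=o(1)$. Fix any other $z$. Markov's inequality gives $\lambda(Z_z)\le2^{-\Lambda}$. So an unconditioned walk has at least $\epsilon(M+1)$ steps in $Z_z$ with probability at most $2^{(1-\epsilon\Lambda)(M+1)}\le q^{-3}$. After conditioning, this probability is at most $1/q$. The steps are exchangeable, so a given step lies in $Z_z$ with conditional probability at most $\epsilon+1/q$. This proves (\ref{lip}).

\smallskip\emph{Step 4: sampling.} Choose an integer $k=O(\Lambda)=O(jn/s)$ with $e^{-2\epsilon^2k}\le\epsilon2^{-\Lambda-2}$. For $v\in\Zq$, let $\theta(v)$ be the largest number such that
\[
\Pr[\phi(v+S_j)\ge\theta(v)]\ge1-2\epsilon .
\]
Then $\Pr[\phi(v+S_j)>\theta(v)]<1-2\epsilon$. Call a tuple $V=(V_1,\dots,V_k)$ \emph{misleading at $v$} if $\phi(v+V_l)>\theta(v)$ for at least $(1-\epsilon)k$ indices $l$. By Hoeffding's inequality, $k$ independent samples of $\lambda_j$ are misleading at a fixed $v$ with probability at most $e^{-2\epsilon^2k}$.

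Let $V$ be such a sample, independent of $Y$, and put $W=(V_l-Y)_{l\le k}$. Let $(Y',V')$ be a conditionally independent copy of $(Y,V)$ given $W$. All these variables are taken independent of $U$. With $\Delta=Y-Y'$ we have
\begin{equation}\label{same}
U+V_l=U+\Delta+V_l'\qquad(l\le k).
\end{equation}
The variables $Y'$ and $V'$ are independent of each other. So for fixed $z$, the tuple $V'$ is misleading at $z-Y'$ with probability at most $e^{-2\epsilon^2k}$. Substituting $z=U+Y$ and using (\ref{lip}), we get
\begin{align*}
&\Pr[V'\text{ is misleading at }U+\Delta]\\
&\quad\le5\epsilon+2^{\Lambda+2}\sum_z\pi'(z)\Pr[V'\text{ is misleading at }z-Y']\le6\epsilon .
\end{align*}
By (\ref{conc}) and Markov's inequality, with probability at least $1-\epsilon$ there are at least $(1-\epsilon)k$ indices with $\phi(U+V_l)\ge(1-\epsilon)^2c^{2j}\phi(U)$. If this happens and $V'$ is not misleading at $U+\Delta$, then (\ref{same}) forces
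\[
\theta(U+\Delta)\ge(1-\epsilon)^2c^{2j}\phi(U).
\]
This inequality therefore holds with probability at least $1-7\epsilon$. For independent $S_M$, $\Delta$ and $S_j'$, we conclude with the help of (\ref{growth}) that
\begin{align*}
\E\phi(S_M+\Delta+S_j')&\ge(1-2\epsilon)\E\theta(S_M+\Delta)\\
&\ge(1-2\epsilon)(1-7\epsilon)(1-\epsilon)^2c^{2j}B_M\ge(1-12\epsilon)B_{M+j}.
\end{align*}
Let $\nu_0$ be the law of $\Delta$, which is symmetric. The left side equals $\E\,\hat\nu_0(\alpha-\alpha')\hat\lambda(\alpha-\alpha')^{M+j}$. So the pairs with $\hat\nu_0(\alpha-\alpha')\ge1-24\epsilon$ contribute at least half of $B_{M+j}$. As $\hat\lambda\le1$, they have probability at least $c^{2(M+j)}/2=2^{-O(s)}$. Fix a value $\alpha_0$ of $\alpha'$ that does at least as well as the average. Since $\omega(\Gamma)\ge e^{-s}$, the set of $\alpha$ with $\hat\nu_0(\alpha-\alpha_0)\ge1-24\epsilon$ has $\omega$-measure at least $2^{-O(s)}$.

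\smallskip\emph{Step 5: removing large atoms.} By the symmetry of $\lambda$, each coordinate of $W$ has law $\lambda_{j+1}$. Therefore
\[
I(Y;Y')\le I(Y;W)\le k\delta_j=O\big(n^2/(s\log n)\big)=O(s).
\]
Let $G$ be the density of the law of $(Y,Y')$ with respect to $\lambda\times\lambda$. The variable $\log G(Y,Y')$ has mean $I(Y;Y')$, and its negative part has mean at most $1$. So the event $\log G(Y,Y')\le(I(Y;Y')+1)/\epsilon$ has probability at least $1-\epsilon$. Let $\nu$ be the law of $\Delta$ conditioned on this event. Then $|\hat\nu-\hat\nu_0|\le2\epsilon$, and $\|\nu\|_\infty\le2^{O(s)}\|\lambda\|_\infty\le2^{O(s)}\|\mu\|_\infty$. \hfill$\Box$

\medskip
A \emph{$(K,D)$-progression} is a set of the form
\[
\{z+c_1t_1+\dots+c_Dt_D:\ c_i\in\{0,\dots,K-1\}\}\subseteq\Zq .
\]
A bias close to one survives multiplication by small integers. This lets each generator of a progression supply $\log K$ bits of entropy, which is the step that would fail over $\mathbb F_2$.

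\begin{lemma}\label{prog}
Fix $c_0\in(0,1)$ and an integer $K\ge2$. Let $g\ne0$ be a function supported on $X\subseteq\Zq$. Let $\mu$ be a distribution with $\|\mu\|_\infty\le2^{-h}$, where $h>0$, and suppose $\|g*\mu\|_2^2\ge c_0\|g\|_2^2$. Put $D=\lceil h/\log K\rceil$. Then some $(K,D)$-progression $Q$ satisfies $|Q\cap X|\ge2^{h-2D-o(n)}$.
\end{lemma}

\noindent\emph{Proof}: By Parseval's identity, Lemma \ref{bias} applies with $\omega$ proportional to $|\hat g|^2$. Take $\epsilon=1/(2K^2)$. Draw $t_1,\dots,t_D$ independently from the resulting $\nu$. Given these, let $P$ be the law of $\sum c_it_i$ for uniform $c\in\{0,\dots,K-1\}^D$.

Suppose $\operatorname{Re}\hat\nu(\alpha-\alpha_0)\ge1-\epsilon$. The inequality $1-\cos ly\le l^2(1-\cos y)$ gives $\operatorname{Re}\hat\nu(l(\alpha-\alpha_0))\ge1/2$ for all integers $|l|<K$. Hence $\E|\hat P(\alpha-\alpha_0)|^2\ge2^{-D}$. For $g_0(z)=g(z)\chi(\alpha_0z)$, it follows that
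\[
\E\|g_0*P\|_2^2\ge2^{-D-o(n)}\|g\|_2^2 .
\]
By Cauchy--Schwarz, $|g_0*P(z)|^2\le P(z-X)\cdot(|g|^2*P)(z)$. Summing over $z$ gives $\E\max_zP(z-X)\ge2^{-D-o(n)}$.

Let $Z$ be the largest size of the intersection of $X$ with a $(K,D)$-progression. Then $P(z-X)\le\sqrt Z\,\|P\|_2$ for every $z$. Since $q$ is a prime larger than $K$, two different vectors $c$ give the same sum with probability at most $\|\nu\|_\infty$. Thus
\[
\E\|P\|_2^2\le K^{-D}+\|\nu\|_\infty\le2^{-h+o(n)} .
\]
Together these bounds give $Z\ge2^{h-2D-o(n)}$. \hfill$\Box$

\medskip
For the rest of this section fix $\gamma\in(0,1)$ and an integer $K$ with $\log K\ge10/\gamma^2$. Put $D_0=\lceil2n/\log K\rceil\le\gamma^2n/5+1$. For $I\subseteq[n]$, call $x_I\in\Zq^I$ \emph{spread} if every $(K,D_0)$-progression $Q$ satisfies
\[
\#\{\sigma\in\{0,1\}^I:\langle\sigma,x_I\rangle\in Q\}\le2^{\gamma n+2}\max(1,2^{|I|}|Q|/q).
\]
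Generators may be zero, so this also covers progressions with fewer generators. Call $x\in\Zq^n$ \emph{typical} if $x_I$ is spread for every $I$. The next proof is the linear independence argument of Zyablov and Pinsker \cite{zp}.

\begin{lemma}\label{typ}
A uniform $x\in\Zq^n$ is typical with probability $1-2^{-\Omega(n^2)}$.
\end{lemma}

\noindent\emph{Proof}: Fix $I$ and $Q$. Put $k=\lceil\gamma n\rceil$ and $A=\max(1,2^{|I|}|Q|/q)$. Count the ordered $k$-tuples of vectors $\sigma\in\{0,1\}^I$ that are linearly independent over $\Zq$ and all satisfy $\langle\sigma,x_I\rangle\in Q$. The expected count is at most $A^k$.

A subspace of dimension $d$ contains at most $2^d$ points of $\{0,1\}^I$. So if more than $2^{k+1}A$ vectors satisfy $\langle\sigma,x_I\rangle\in Q$, the count is at least $(2^kA)^k$. This has probability at most $2^{-k^2}\le2^{-\gamma^2n^2}$. There are only $2^nq^{D_0+1}\le2^{2\gamma^2n^2/5+5n}$ choices of $I$ and $Q$. \hfill$\Box$

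\medskip
We can now show that arbitrary partial knowledge of the weights is essentially no better than hashing.

\begin{lemma}\label{flat}
Fix $\eta>0$, and let $m=\lceil\eta n\rceil$ and $0\le L\le n$. Let $x_I$ be spread. Let $y_1,\dots,y_m$ be independent, with laws satisfying $\|\mu_j\|_\infty\le2^L/q$. For large $n$ and every $z\in\Zq$,
\[
\sum_{\sigma\in\{0,1\}^I}\Pr\big[\langle\sigma,x_I\rangle+y_1+\dots+y_m=z\big]\le2^{3\gamma n}\,\frac{2^{|I|}+2^L}{q}.
\]
\end{lemma}

\noindent\emph{Proof}: Put $f_0(z)=\#\{\sigma:\langle\sigma,x_I\rangle=z\}$ and $f_j=f_{j-1}*\mu_j$. We must bound $\|f_m\|_\infty$. Each $f_j$ has sum $2^{|I|}$, and $\|f_j\|_\infty$ does not increase with $j$.

Let $a=\lceil2/\gamma\rceil$ and $g_j=f_j^a$. Then $\|g_0\|_2\le2^{a|I|}$ and $\|g_m\|_2\ge(2^{|I|}/q)^a$. So some $j$ has $\|g_j\|_2\ge c_1\|g_{j-1}\|_2$, where $c_1=2^{-2a/\eta}$. By Jensen's inequality, $g_j\le g_{j-1}*\mu_j$. Put
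\[
X=\{z:f_{j-1}(z)\ge2^{-\gamma n}\|f_{j-1}\|_\infty\},\qquad g=g_{j-1}\mathbf 1_X .
\]
The discarded part of $g_{j-1}$ has norm at most $\sqrt q\,2^{-a\gamma n}\|g_{j-1}\|_2\le2^{-n}\|g_{j-1}\|_2$. Therefore $\|g*\mu_j\|_2\ge(c_1/2)\|g\|_2$.

Apply Lemma \ref{prog} with $h=\log q-L$. It gives a progression $Q$ with at most $D_0$ generators such that $|Q|\le K2^h$ and
\[
\sum_{z\in Q}f_{j-1}(z)\ge2^{h-2D_0-\gamma n-o(n)}\|f_m\|_\infty .
\]
On the other hand, $f_{j-1}$ is an average of translates of $f_0$, and $x_I$ is spread. So the left side is at most $2^{\gamma n+2}\max(1,K2^{|I|+h}/q)$. The lemma follows from $2^{-h}=2^L/q$ and $2D_0\le\gamma n/2$. \hfill$\Box$

\section{Lower Bound of Knapsack}

\noindent\emph{Proof of Theorem \ref{lower}}: Choose $\gamma>0$ so that $w'=w+6\gamma<w_\beta$. Then
\begin{equation}\label{gap}
E_\beta(w')<(1-w')^2 .
\end{equation}
Choose $\eta>0$ so that $m=\lceil\eta n\rceil$ satisfies $\sum_{i\le m}\binom ni\le2^{\gamma n}$ for large $n$. Put $L=(1-w')n$. Only the capacities $0\le N<nq$ matter.

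Identify a node with its capacity and its history, that is, the items read and the list positions chosen on the way to it. We consider all nodes that occur on at least one instance. A node $v$ of depth $t$ has $t$ read indices, namely those read by its proper ancestors.

Let $B(v)$ be the set of weight vectors on which $v$ occurs. It is a product set $\prod_jA_j(v)$. For a read index, $A_j(v)$ is a single weight. For an unread index, it consists of the weights whose item comes after the item read, in each of the $t$ orderings used. Write $\Pr(B)=|B|/q^n$. The width bound gives, for each $t$,
\begin{equation}\label{mass}
\sum_{v\text{ of depth }t}\Pr(B(v))\le nq\,2^{wn}.
\end{equation}

Let $\ell(v)$ be the length of the list from which $v$ was created. All $\ell(v)$ nodes of this list have the same set $B(v)$, and the same decisions except possibly the last. Let $J(v)$ be the set of unread indices with $|A_j(v)|\ge q2^{-L}$. Given $(x,\sigma)$, we use two terms.
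\begin{itemize}
\item The node $v$ is \emph{correct} if it occurs on the instance $(x,\langle\sigma,x\rangle)$ and its decisions agree with $\sigma$.
\item The node $v$ is \emph{uncertain} if $\sigma$ has more than $m$ ones in $J(v)$.
\end{itemize}

We first prove a general estimate. Fix a product set $B=\prod A_j$, a capacity $N$, disjoint sets $R,J\subseteq[n]$, and decisions on $R$. Consider the event that all of the following hold:
\begin{itemize}
\item $x$ is typical, $x\in B$, and $\langle\sigma,x\rangle=N$;
\item $\sigma$ agrees with the decisions on $R$, and has at most $m$ ones in $J$;
\item $\sigma$ has at least $m$ ones at indices $j\notin R$ with $|A_j|\ge q2^{-L}$.
\end{itemize}
We claim that its probability is at most
\begin{equation}\label{key}
2^{5\gamma n}\big(2^{-|R|-|J|}+2^{-w'n}\big)\Pr(B)/q .
\end{equation}
Choose a set $Y$ of $m$ indices witnessing the last condition, and choose the values of $\sigma$ on $J$. There are at most $2^{2\gamma n}$ choices. Each fixes $\sigma$ outside $I=[n]\setminus(R\cup J\cup Y)$. Condition on $x\in B$ and on all weights outside $Y$. We may assume that $x_I$ is spread. The weights in $Y$ remain independent and uniform on their sets $A_j$, so Lemma \ref{flat} applies to the equation $\langle\sigma,x\rangle=N$ modulo $q$. Each $\sigma$ has probability $2^{-n}$, and $|I|\le n-|R|-|J|$. This gives (\ref{key}).

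Next we show that each of the following four statements fails with probability $2^{-\Omega(n)}$.

\begin{enumerate}
\item[(a)] \emph{The vector $x$ is typical, $\sigma$ has more than $m$ ones, and $\sigma$ is the only optimal solution.}

The first two assertions follow from Lemma \ref{typ} and the choice of $\eta$. Another vector has the same sum as $\sigma$ with probability at most $2^n/q$. In (b) and (c) we may therefore count only failures with $x$ typical.

\item[(b)] \emph{Every correct uncertain node $v$ of depth $t\le w'n$ has $\ell(v)\le2^{w'n-t}$.}

Group the nodes of depth $t$ by the list that created them. By (\ref{mass}), the sum of $\Pr(B)$ over the groups with more than $2^{w'n-t}$ members is at most $nq\,2^{t-6\gamma n}$. Apply (\ref{key}) to each such group, with $J=\emptyset$ and with its first $\max(t-1,0)$ decisions. The group contains a correct uncertain node with probability at most $3\cdot2^{5\gamma n-t}\Pr(B)/q$. The total is at most $3n2^{-\gamma n}$ for each $t$.

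\item[(c)] \emph{If a correct node $v$ is not uncertain, and its parent $u$ of depth $t$ is uncertain, then $t+|J(v)|<w'n$.}

The set $J(v)$ is determined by $u$ and the item that $u$ reads. Let this item have index $i$ and weight $a$. Apply (\ref{key}) with $B=B(u)\cap\{x_i=a\}$, with the $t$ decisions of $u$, and with $J=J(v)$. This is allowed, since $\sigma$ has at least $m$ ones in $J(u)\setminus\{i\}$. If $t+|J(v)|\ge w'n$, the bound is at most $2^{1+5\gamma n-w'n}\Pr(B)/q$. For fixed $u$, the sum of $\Pr(B)$ over all $(i,a)$ is at most $n\Pr(B(u))$. By (\ref{mass}), the total is at most $2n^22^{-\gamma n}$ for each $t$.

\item[(d)] \emph{Every path $v_0,\dots,v_t$ starting at depth $0$ in the computation tree satisfies}
\[
\Pr(B(v_t))\ge2^{-n}(nq)^{-t-1}\prod_{i=0}^t\ell(v_i)^{-1}.
\]

There are $nq$ capacities, and at most $nq$ possible items at each step. So the quantities $(nq)^{-t-1}\prod_i\ell(v_i)^{-1}$ sum to at most $1$ over all nodes of depth $t$. The sets $B(v_t)$ of the nodes violating (d) therefore have total probability at most $2^{-n}$ for each $t$.
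\end{enumerate}

Suppose now that (a)--(d) hold and the instance is solved. By (a), there is a path $v_0,\dots,v_n$ of correct nodes. The node $v_0$ is uncertain, since $J(v_0)=[n]$. The node $v_n$ is not, since $J(v_n)=\emptyset$. Let $v_T$ be the first node that is not uncertain. By (c),
\[
T-1+|J(v_T)|<w'n .
\]
So more than $(1-w')n-1$ unread indices of $v_T$ have $|A_j(v_T)|<q2^{-L}$. Hence
\[
\Pr(B(v_T))\le q^{-T}2^{-L((1-w')n-1)} .
\]
Comparing this with (d), we obtain
\[
\sum_{t=0}^T\log\ell(v_t)\ge(1-w')^2n^2-O(n\log n).
\]
On the other hand, the nodes before $v_T$ are uncertain and have depth below $w'n$. By (b) and the fan-out bound,
\[
\sum_{t=0}^T\log\ell(v_t)\le\beta n+\sum_{t<T}\min(\beta n,w'n-t)\le E_\beta(w')n^2+O(n).
\]
For large $n$ these two bounds contradict (\ref{gap}). The instance can therefore be solved only when one of (a)--(d) fails. \hfill$\Box$

\section{Discussion and Future Work}

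The curve $w_\beta$ measures what case distinctions about the unread input are worth for Knapsack. As $\beta\to0$ it tends to $1$, so ordinary fully adaptive BT needs width $2^{(1-o(1))n}$, even with indexed items. The saving in Theorem \ref{upper} is thus due to free branching. Unlimited free branching lowers the exponent to $2-\sqrt2$. This is still above the exponent $1/2$ of the meet-in-the-middle algorithm of Horowitz and Sahni \cite{hs}, so no FBT algorithm matches that algorithm.

Two questions remain. First, Theorem \ref{upper} uses indexed items and weights of $2^{o(n)}$ bits, and we have not determined the exponent when either assumption is dropped. Second, our lower bound is for trees. Priority branching programs \cite{bdi} also allow branches to merge, and it would be interesting to know whether merging can lower the exponent further.

\end{document}
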